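\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\x}{\vec x}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\normal}{\mathcal N}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Inf}{\mathbf{Inf}}
\newcommand{\SP}{\mathrm{SP}}
\DeclareMathOperator*{\E}{\mathbf E}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}

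\title{Agnostically Learning Multi-index Models with Local Queries:\\ A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far from the data a query must go in order to speed up agnostic learning under the Gaussian distribution on $\R^d$. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis used queries to reduce the time for learning a halfspace or a ReLU to error $\mathrm{opt}+\eps$ from $d^{\poly(1/\eps)}$ to $\poly(d)\,2^{\poly(1/\eps)}$. Their queries lie at Euclidean distance $\poly(\eps)\sqrt d$ from the random examples. We show that the distance needed for such a speedup has a sharp threshold at $1/\sqrt{\log d}$.
\begin{itemize}
\item If sparse noisy parities are hard, then no learner whose queries stay within $O(1/\sqrt{\log d})$ of the examples runs in time $F(\eps)\poly(d)$, for any function $F$. Under a $q$-ary version of the assumption, learning halfspaces at distance $\eps^3/\sqrt{\log d}$ takes time $d^{\widetilde\Omega(1/\eps^2)}$, nearly what is achievable with no queries.
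\item Distance $\omega(1/\sqrt{\log d})$ suffices for time $F(\eps)\poly(d)$, for all multi-index models of bounded variation or bounded surface area.
\end{itemize}
The lower bounds hold for improper learners that make adaptive queries. They rest on a random label function that correlates with a halfspace, although its values on a whole ball can be simulated from one noisy parity sample.
\end{abstract}

\section{Introduction}

\paragraph{Agnostic Learning with Queries}
An agnostic learner receives arbitrarily labeled data and must predict almost as well as the best function in a given class. For halfspaces under the Gaussian distribution, polynomial regression achieves excess error $\eps$ in time $d^{O(1/\eps^2)}$ from random examples \cite{KKMS08,DKN10}, and there is strong evidence that this is close to optimal \cite{DKPZ21,DKR23,Tie23}. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite{DKKTZ23} showed that time $\poly(d)\,2^{\poly(1/\eps)}$ suffices if the learner may also query labels at points of its choice. Their method applies to multi-index models, i.e., functions of a few unknown linear projections of the input. They gave evidence that the dependence on $\eps$ cannot be made polynomial for proper learners, and asked for lower bounds against improper ones.

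\paragraph{Local Queries}
A labeler may be willing to label a slight modification of a real example, but not an arbitrary synthetic point. This motivated Awasthi, Feldman and Kanade \cite{AFK13} to introduce, on the hypercube, queries that must stay close to the training data. The algorithm of \cite{DKKTZ23} has this form. Given an example $\x$, it queries points $\sqrt{1-\rho^2}\,\x+\rho\vec z$ with $\vec z$ Gaussian and $\rho=\poly(\eps)$. These points are at distance about $\rho\sqrt d$ from $\x$, which for fixed $\eps$ is a constant fraction of the distance between unrelated examples.

\paragraph{This Work: The Radius at Which Queries Start to Help}
Radius zero is the random example model, and radius $\poly(\eps)\sqrt d$ gives a fixed-parameter tractable learner. We locate the transition between the two.

\begin{question}\label{qn:main}
How close to the examples can queries be kept while still removing $\eps$ from the exponent of $d$ in the running time?
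\end{question}

\subsection{Our Results}

\paragraph{Problem Definition}
We add one restriction to the model of \cite{DKKTZ23}.

\begin{definition}[Agnostic Learning with $r$-Local Queries]
An adversary fixes a measurable label function $y$ on $\R^d$. An $r$-local learner may draw examples $(\x,y(\x))$ with $\x$ standard Gaussian. It may also adaptively query $y(\x')$ at any $\x'$ such that $\|\x'-\x\|_2\le r$ for some example $\x$ already drawn. It learns a class $\mathcal C$ to excess error $\eps$ if, with probability at least $2/3$, it outputs a hypothesis whose loss exceeds the infimum over $\mathcal C$ by at most $\eps$.
\end{definition}

We use 0-1 loss for Boolean classes and square loss for real-valued ones. ReLUs have weight vectors of norm at most $1$. The hypothesis may be any function, and the running time includes the time to evaluate it once.

\paragraph{Hardness Assumptions}
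For halfspaces and ReLUs, $\poly(d/\eps)$ examples suffice information-theoretically, so our lower bounds are conditional. They all come from one reduction from the following problem.

\begin{definition}[Sparse Noisy Parity]
In $\SP(n,m,q)$ we receive independent samples $(\vec z,z_0)$ with $\vec z$ uniform in $\Z_q^{m\times n}$. In the \emph{null} case, $z_0\in\Z_q$ is uniform and independent of $\vec z$. In the \emph{planted} case, $z_0=\sum_{j=1}^m z_{j,s_j}+e$ for an unknown $s\in[n]^m$ and independent noise $e$. An algorithm solves the problem if it accepts with probability at least $0.6$ for every planted $s$, and at most $0.1$ in the null case. The noise is \emph{admissible} if it is symmetric and $\E\cos(2\pi e/q)\ge1/2$. By default, $e$ is $0$ with probability $1/2$ and uniform otherwise, which is admissible.
\end{definition}

The usual version, whose secret is an arbitrary $m$-subset of $[n]$, reduces to this one at cost $2^{O(m)}$: place each coordinate in a random row, fill the other entries at random, and repeat. We use the following assumptions, one for each lower bound.
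\begin{itemize}
\item[(A1)] For every $C$ and all large enough constants $m$, $\SP(n,m,2)$ is not solvable in time $O(n^C)$.
\item[(A2)] For some $c>0$ and all large enough constants $m$, $\SP(n,m,m)$ is not solvable in time $O(n^{cm})$.
\item[(A3)] For some $c>0$, some modulus $m\le q\le\poly(m)$ and some admissible noise, decisional LWE with a secret in $\{0,1\}^m$ is not solvable in time $2^{m^c}$.
\end{itemize}
Assumption (A1) is weaker than the standard conjecture that $m$-sparse noisy parities need time $n^{\Omega(m)}$. Assumption (A2) is the less studied analogue of that conjecture modulo $m$. Assumption (A3) is a weak form of subexponential hardness of LWE; see \cite{Mic18} for the reduction to binary secrets.

\subsubsection{Hardness Below the Threshold}

Our main result rules out fixed-parameter tractability at radius $O(1/\sqrt{\log d})$.

\begin{theorem}[Hardness at the Threshold]\label{thm:main}
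Assume (A1). For all $a,C>0$ there is a constant $\eps>0$ such that no $(a/\sqrt{\ln d})$-local learner learns halfspaces on $\R^d$ to excess error $\eps$ in time $O(d^C)$. The same holds for ReLUs.
\end{theorem}

When the radius is smaller by a factor $\poly(\eps)$, queries save at most a logarithmic factor in the exponent of polynomial regression.

\begin{theorem}[Near-Optimality of Regression]\label{thm:useless}
Assume (A2). There is $c>0$ such that, for every small enough constant $\eps$, no $(\eps^3/\sqrt{\ln d})$-local learner learns halfspaces on $\R^d$ to excess error $\eps$ in time $O(d^{\,c/(\eps^2\ln(1/\eps))})$.
\end{theorem}

The same reduction shows that, at the radius used in \cite{DKKTZ23}, exponential dependence on a power of $1/\eps$ is necessary even for improper learners.

\begin{theorem}[Dependence on the Accuracy]\label{thm:lwe}
Assume (A3). For every $a>0$ there is $c>0$ such that no $(\eps^a\sqrt d)$-local learner learns halfspaces, or ReLUs, in time $\poly(d)\,2^{(1/\eps)^c}$ for all $d$ and $\eps$.
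\end{theorem}

\subsubsection{Learning Above the Threshold}

The radius in Theorem~\ref{thm:main} cannot be increased. Among functions that depend only on the projection of $\x$ onto some $k$-dimensional subspace, let $\mathfrak B(\Gamma,k)$ be the Boolean ones of Gaussian surface area at most $\Gamma$. Let $\mathfrak R(L,k)$ be those in the Gaussian Sobolev space with $\E\|\nabla f\|_2^2\le L$.

\begin{theorem}[Local Learner for Multi-index Models]\label{thm:alg}
Let $0<\eps\le1/2$ and $0<r\le\sqrt k/\eps$. There is an $r$-local learner for $\mathfrak B(\Gamma,k)$ with excess error $\eps$ and running time
\[
\poly(d)\cdot 2^{O(k/(\eps r)^2)}\cdot(k\ell/\eps)^{O(\ell)},\qquad \ell=\lceil\Gamma^2/\eps^4\rceil .
\]
For labels in $[-1,1]$, the same holds for $\mathfrak R(L,k)$ with $\ell=\lceil L/\eps^2\rceil$.
\end{theorem}

Halfspaces and ReLUs have $k=1$ and $\Gamma,L=O(1)$. For them, radius $1/(\eps\sqrt{\ln d})$ therefore gives the running time $\poly(d)\,2^{\poly(1/\eps)}$ of \cite{DKKTZ23}. If $r\sqrt{\ln d}\to\infty$, however slowly, the middle factor is $d^{o(1)}$ for each fixed $\eps$. This answers Question~\ref{qn:main}.

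\begin{corollary}[Sharp Threshold]
Halfspaces and ReLUs (with bounded labels) have $r(d)$-local learners running in time $F(\eps)\poly(d)$ for some $F$ if $r(d)=\omega(1/\sqrt{\log d})$. Under (A1), they have none if $r(d)=O(1/\sqrt{\log d})$.
\end{corollary}

\begin{table}[h]
\centering
\caption{Time to agnostically learn a Gaussian halfspace with $r$-local queries.}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Radius $r$ & Upper Bound & Conditional Lower Bound\\
\midrule
$\eps^3/\sqrt{\ln d}$ & $d^{O(1/\eps^2)}$ \cite{KKMS08,DKN10} & $d^{\widetilde\Omega(1/\eps^2)}$ (Theorem~\ref{thm:useless})\\
$O(1/\sqrt{\ln d})$ & $d^{O(1/\eps^2)}$ & not $F(\eps)\poly(d)$ (Theorem~\ref{thm:main})\\
$\omega(1/\sqrt{\ln d})$ & $F(\eps)\poly(d)$ (Theorem~\ref{thm:alg}) & \\
$\poly(\eps)\sqrt d$ & $\poly(d)\,2^{\poly(1/\eps)}$ \cite{DKKTZ23} & $2^{(1/\eps)^{\Omega(1)}}$ (Theorem~\ref{thm:lwe})\\
\bottomrule
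\end{tabular}
\end{table}

\paragraph{Discussion}
Our lower bounds say nothing about learners with unrestricted queries, so they answer the question of \cite{DKKTZ23} on improper learning only for local learners. We also do not determine how the exponent of $d$ falls from $\widetilde\Theta(1/\eps^2)$ to $O(1)$ as $r\sqrt{\ln d}$ grows from $\eps^3$ to $1/\eps$.

\section{Technical Overview}

\subsection{Hiding a Frequency from Local Queries}

Without queries, a hard label is a noisy wave $\sin(\gamma\sum_j x_{j,s_j})$ on $m$ secret coordinates. Its correlation with a halfspace is about $1/(\gamma\sqrt m)$. Local queries break this instance even at radius $1/\poly(d)$, because the learner can average out the noise and estimate partial derivatives. We need noise that cancels the local statistics of the wave.

\paragraph{The Mask}
Consider one secret coordinate $s$ and the wave $Z\chi(w_s)$, where $\chi(t)=\exp(\sqrt{-1}\,t)$ and $Z$ is a complex Gaussian. Its covariance at displacement $\vec u$ is $\chi(u_s)$. We add an independent Gaussian field so that the total covariance becomes
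\[
R(\vec u)+(\chi(u_s)-1)\,Q(K(\vec u)).
\]
Here $R$ does not depend on $s$, the kernel $K$ satisfies $K(\vec u)\ge1-O(\|\vec u\|_2^2)$, and $Q$ is a polynomial with $Q(0)=1$. For a suitable $K$, the variance of the added field is controlled by the $\ell_1$-norm of the coefficients of $Q$, independently of the dimension. That norm can be constant while $|Q|\le e^{-\Omega(1/r^2)}$ on $[1-O(r^2),1]$. Thus the wave keeps a constant share of the variance, but the covariance on a ball of radius $r$ depends on $s$ only at precision $e^{-\Omega(1/r^2)}$. This precision is inverse polynomial in $d$ at $r\approx1/\sqrt{\log d}$.

\paragraph{One Sample per Ball}
We multiply $m$ such fields, using independent copies on the cells of a public partition of $\R^d$. The fields are used only on well-separated cores of the cells, so a ball meets at most one copy. The secret then enters the learner's view of a ball only through a single phase, which one parity sample supplies.

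\subsection{Influence PCA at Small Radius}

The learner of \cite{DKKTZ23} smooths the label and discards directions in which the smoothed label has small influence. Smoothing at radius $r$ only bounds the average influence by $O(1/r^2)$, whereas we need $\eps^2/k$. A signed combination of $D$ smoothings, each of radius at most $r$, improves the bound to $O(1/(Dr^2))$ at a cost of $2^{O(D)}$ in queries. This still controls only an average over directions. We therefore smooth anisotropically and let an online algorithm move the smoothing toward directions whose influence remains large. Averaging the resulting functions leaves only few such directions.

\section{Related Work}

\paragraph{Comparison to Prior Work}
The lower bounds of \cite{DKKTZ23} allow unrestricted queries, but concern proper learners and $\eps=1/\poly(d)$. For learners without queries, $d^{\Omega(\log(1/\eps))}$ hardness follows from sparse noisy parity \cite{KK14,GKK19}. Near-optimal bounds are known for statistical query algorithms \cite{DKPZ21} and, for subconstant $\eps$, under LWE \cite{DKR23,Tie23}. From the last two works we take the idea that periodic labels correlate with halfspaces and ReLUs. We know of no earlier computational lower bound for improperly learning these classes under the Gaussian distribution with local queries.

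\paragraph{Learning with Local Queries}
On the hypercube, \cite{AFK13} showed that queries of constant Hamming radius do not help polynomial-time agnostic learning under the uniform distribution. Bary-Weisberg, Daniely and Shalev-Shwartz \cite{BDS16} proved distribution-free lower bounds at much larger radii. Their reductions spread the instances apart so that a local query sees only one of them, and our cells play that role. Our cells have large diameter, however, so the label must vary within each of them. The mask handles this difficulty.

\paragraph{Origins of the Techniques}
Polynomials with bounded coefficients that are exponentially small near $1$ were studied by Borwein, Erd\'elyi and K\'os \cite{BEK99}. Our choice of $K$ uses the stability of the Laplace density under shifts, familiar from differential privacy \cite{DMNS06}. The algorithm keeps the influence matrix, Poincar\'e inequality and regression steps of \cite{DKKTZ23}. Its filter is a form of classical Chebyshev acceleration, and online optimization over matrices with capped eigenvalues appears in online PCA \cite{WK08}.

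\section{Roadmap, Notation, and Preliminaries}

\subsection{Roadmap}
Section~\ref{sec:mask} constructs the mask. Section~\ref{sec:hard} gives the reduction and proves Theorems~\ref{thm:main}--\ref{thm:lwe}. Section~\ref{sec:alg}, which can be read independently, proves Theorem~\ref{thm:alg}.

\subsection{Notation and Preliminaries}

\paragraph{Basic Notation}
Let $\T=\R/2\pi\Z$ and $\chi(t)=\exp(\sqrt{-1}\,t)$. Running times count arithmetic operations and draws from explicit univariate distributions. As in \cite{DKKTZ23}, we do not track numerical precision.

\paragraph{Gaussian Families}
A \emph{Gaussian family} is a collection $(X_a)$ of centered, jointly circularly symmetric complex Gaussians. Its law is determined by the covariances $\E[X_a\overline{X_{a'}}]$, and every positive semidefinite kernel arises in this way. Given the kernel, the entries can be sampled on demand in polynomial time by Gaussian conditioning.

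\paragraph{Gaussian Space}
We write $\normal$ for the standard Gaussian and $\phi$ for its univariate density. Norms and inner products of functions are in $L^2(\normal)$. Let $\mathrm P_\ell$ be the orthogonal projection onto polynomials of degree at most $\ell$. For a subspace $V$, the operator $\Pi_V$ averages a function over the directions in $V^\perp$. It is an orthogonal projection that commutes with $\mathrm P_\ell$. The influence matrix of $\psi$ is $\Inf_\psi=\E[\nabla\psi\nabla\psi^\top]$. If $H$ has orthonormal basis $(\vec u_i)$, the Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:poincare}
\|\psi-\Pi_{H^\perp}\psi\|^2\le\sum_i\vec u_i^\top\Inf_\psi\vec u_i .
\end{equation}

\section{Hiding a Frequency in a Gaussian Field}\label{sec:mask}

We construct a field $Y$ whose phase follows a secret coordinate, and a field $W$ that imitates it locally without knowledge of that coordinate.

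\begin{proposition}[Masked Fields]\label{prop:mask}
Fix $n\ge1$, $b>0$ and $\delta\in(0,1/2)$, and let $\rho=1/(2b\sqrt{1+\ln(2/\delta)})$. There are a Gaussian family $(Z,(Y(\vec w))_{\vec w\in\R^n})$ for each $s\in[n]$, and a single Gaussian family $(Z_1,\dots,Z_n,(W(\vec u))_{\vec u\in\R^n})$ with covariances computable in time $\poly(n/\delta)$, such that for each $s$:
\begin{enumerate}
\item $\E\,\chi(\arg Y(\vec w)-\arg Z)=\kappa(b)\chi(w_s)$ for all $\vec w$. Here $\kappa(b)>0$ depends only on $b$, and $1-\kappa(b)=O(\ln b/b)$ as $b\to\infty$.
\item For every $\vec t\in\R^n$, corresponding covariances of the families
\[
\big(Z\chi(t_s),\,(Y(\vec t+\vec u))_{\|\vec u\|_2\le\rho}\big)\quad\text{and}\quad\big(Z_s,\,(W(\vec u))_{\|\vec u\|_2\le\rho}\big)
\]
differ by at most $2\delta$.
\item Any $N$ distinct entries of the first family in item 2 have covariance matrix $\succeq\vec I/(3N(1+b))$.
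\end{enumerate}
\end{proposition}

We begin with the polynomial $Q$.

\begin{lemma}[A Flat Polynomial]\label{lem:flat}
There is a real polynomial $Q(z)=1+\sum_{j\ge1}c_jz^j$, computable in time $\poly(1/\delta)$, with $\sum_{j\ge1}|c_j|\le11$ and $|Q(z)|\le\delta$ whenever $0\le1-z\le1/(1+\ln(2/\delta))$.
\end{lemma}
\begin{proof}
On the open unit disc, expand $Q_\infty(z)=(1-z)^2e^{-z/(1-z)}=1+\sum_{j\ge1}c_jz^j$. There $\mathrm{Re}\,\frac z{1-z}\ge-\frac12$, so $|Q_\infty'(z)|=|(3-2z)e^{-z/(1-z)}|\le5\sqrt e$. Parseval's identity gives $\sum j^2c_j^2\le25e$. By Cauchy--Schwarz, $\sum|c_j|\le5\pi\sqrt{e/6}<11$ and $\sum_{j>J}|c_j|\le5\sqrt{e/J}$. On the stated interval $z/(1-z)\ge\ln(2/\delta)$, so $|Q_\infty(z)|\le\delta/2$ (at $z=1$, by continuity). Truncate the series at degree $J=\lceil100e/\delta^2\rceil$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mask}]
Set
\[
\alpha=e^{1/b}-1,\qquad A=11\alpha(1+\alpha),\qquad\sigma^2=123\alpha(1+\alpha),\qquad\alpha'=\sigma^2-\alpha-A\sum_{j\ge1}|c_j| .
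\]
Then $A\ge\alpha$ and $\alpha'\ge\alpha\ge1/b$. Let $K(\vec u)=\prod_{i=1}^n(1+b^2u_i^2)^{-1}$. Since $1-b^2\|\vec u\|_2^2\le K(\vec u)\le1$,
\begin{equation}\label{eq:small}
|Q(K(\vec u))|\le\delta\qquad\text{for }\|\vec u\|_2\le2\rho .
\end{equation}

For $j\ge1$, let $p_j$ be the $j$-fold convolution of the Laplace density $e^{-|t|/b}/(2b)$. Let $\mu_j$ be the law on $\R^n$ with i.i.d.\ coordinates of density $p_j$. Its characteristic function is $K^j$. A unit shift changes the Laplace density by a factor in $[e^{-1/b},e^{1/b}]$, and convolution preserves this property. Hence $\Delta_j(t)=p_j(t-1)/p_j(t)-1$ satisfies $|\Delta_j|\le\alpha$. It has mean zero under $p_j$, and
\begin{equation}\label{eq:shift}
\E_{\xi\sim\mu_j}[\Delta_j(\xi_s)\chi(\xi\cdot\vec u)]=(\chi(u_s)-1)K(\vec u)^j .
\end{equation}
Define
\[
R(\vec u)=1+\alpha+A\sum_{j\ge1}|c_j|K(\vec u)^j+\alpha'\mathbf 1\{\vec u=\vec 0\}.
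\]

\paragraph{The Field $Y$}
Consider the function
\[
R_s(\vec u)=\alpha+\sum_{j\ge1}\E_{\xi\sim\mu_j}\big[(A|c_j|+c_j\Delta_j(\xi_s))\chi(\xi\cdot\vec u)\big]+\alpha'\mathbf 1\{\vec u=\vec 0\}.
\]
The weights $A|c_j|+c_j\Delta_j$ are nonnegative, so each term is a positive semidefinite function. Also $R_s(\vec 0)=\sigma^2$. Let $G$ be a Gaussian family with covariance $R_s(\vec w-\vec w')$, let $Z$ be independent of $G$ with $\E|Z|^2=1$, and put $Y(\vec w)=Z\chi(w_s)+G(\vec w)$. By \eqref{eq:shift},
\begin{equation}\label{eq:covY}
\begin{aligned}
\E[Y(\vec w+\vec u)\overline{Y(\vec w)}]&=R(\vec u)+(\chi(u_s)-1)Q(K(\vec u)),\\
\E[Y(\vec t+\vec u)\overline{Z\chi(t_s)}]&=\chi(u_s).
\end{aligned}
\end{equation}

\paragraph{The Field $W$}
We specify the covariances as inner products of vectors in the Hilbert space $\mathbb C\oplus\bigoplus_jL^2(\mu_j)\oplus\ell^2(\R^n)\oplus\mathbb C^n$:
\begin{align*}
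W(\vec u)&\ \leftrightarrow\ \Big(\sqrt{1+\alpha},\ \big(\sqrt{A|c_j|}\,\chi(\xi\cdot\vec u)\big)_j,\ \sqrt{\alpha'}\,\mathbf 1_{\{\vec u\}},\ \vec 0\Big),\\
Z_s&\ \leftrightarrow\ \Big(1/\sqrt{1+\alpha},\ \big(-\sign(c_j)\sqrt{|c_j|/A}\,\Delta_j(\xi_s)\big)_j,\ 0,\ \alpha''\vec e_s\Big).
\end{align*}
The first two components of $Z_s$ have total squared norm at most $\frac1{1+\alpha}+\frac{11\alpha^2}A=1$. We choose $\alpha''\ge0$ so that $\E|Z_s|^2=1$. Then $\E[Z_s\overline{Z_{s'}}]=1/(1+\alpha)$ for $s\ne s'$, and \eqref{eq:shift} gives
\begin{equation}\label{eq:covW}
\begin{aligned}
\E[W(\vec w+\vec u)\overline{W(\vec w)}]&=R(\vec u),\\
\E[W(\vec u)\overline{Z_s}]&=\chi(u_s)-(\chi(u_s)-1)Q(K(\vec u)).
\end{aligned}
\end{equation}
All these covariances are explicit. Item 2 follows by comparing \eqref{eq:covY} with \eqref{eq:covW} and using \eqref{eq:small}.

\paragraph{Item 1}
The expectation equals $\chi(w_s)\E\chi(\arg(1+X))$, where $X$ is $\sigma$ times a ratio of independent standard complex Gaussians. By symmetry the last expectation is $\kappa(b):=\E\cos\arg(1+X)$. It depends only on $\sigma$, and so only on $b$. For $v\neq0$ the map $t\mapsto t/\sqrt{t^2+v^2}$ is odd and strictly increasing. Hence $\cos\arg(1+X)+\cos\arg(1-X)>0$ almost surely, and $\kappa(b)>0$ because $X$ is symmetric.

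Next, $1-\cos\arg(1+X)=\frac12\big|\frac{1+X}{|1+X|}-1\big|^2\le2\min(1,|X|^2)$, and $\pr[|X|^2>t]=\sigma^2/(\sigma^2+t)$. Thus $1-\kappa(b)\le2\sigma^2\ln(1+\sigma^{-2})$, where $\sigma^2=\Theta(1/b)$ for $b\ge1$.

\paragraph{Item 3}
Take coefficients $a_0$ and $(a_{\vec u})$, the latter on at most $N$ points, and let $S=a_0+\sum a_{\vec u}\chi(u_s)$. The variance of $a_0Z\chi(t_s)+\sum a_{\vec u}Y(\vec t+\vec u)$ is at least $|S|^2+\alpha'\sum|a_{\vec u}|^2$. By Cauchy--Schwarz, $|a_0|^2+\sum|a_{\vec u}|^2\le2|S|^2+3N\sum|a_{\vec u}|^2$. Since $\alpha'\ge1/b$, this is at most $3N(1+b)$ times the variance.
\end{proof}

Items 2 and 3 are enough to defeat adaptive queries.

\begin{lemma}[Adaptive Indistinguishability]\label{lem:tv}
Suppose that corresponding covariances of two Gaussian families differ by at most $2\delta$. Suppose also that any $N$ or fewer distinct entries of the first have covariance matrix $\succeq\lambda\vec I$, where $4\delta N\le\lambda\le1$. Then the outputs on the two families of any procedure that adaptively reads at most $N$ entries are within total variation distance $\sqrt{3\delta N^2/\lambda}$.
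\end{lemma}
\begin{proof}
We may assume that the procedure is deterministic and reads exactly $N$ distinct entries, after adding independent standard entries to both families. An answer sequence $\vec a\in\mathbb C^N$ determines which entries were read. Let $\Sigma$ and $\Sigma'$ be their covariance matrices in the two families. Multiplying conditional densities shows that the density of the answers under the first family is $p(\vec a)=\exp(-\vec a^*\Sigma^{-1}\vec a)/(\pi^N\det\Sigma)$. The density $p'$ under the second has the same form with $\Sigma'$.

Let $\vartheta=2\delta N/\lambda\le1/2$. For every $\vec a$ we have $(1-\vartheta)\Sigma\preceq\Sigma'\preceq(1+\vartheta)\Sigma$, so
\[
\ln(p(\vec a)/p'(\vec a))\le N\vartheta+2\vartheta\,\vec a^*\Sigma^{-1}\vec a .
\]
The quantity $\vec a^*\Sigma^{-1}\vec a$ is a sum of $N$ terms. Each is the squared deviation of an answer from its conditional mean given the earlier answers, divided by its conditional variance. Its expectation under $p$ is therefore $N$. So $\mathrm{KL}(p\|p')\le3N\vartheta$, and Pinsker's inequality gives the claim.
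\end{proof}

\section{Hardness of Agnostic Learning with Local Queries}\label{sec:hard}

The three lower bounds follow from one unconditional reduction.

\begin{proposition}[Reduction]\label{prop:red}
There are absolute constants $m_0,C_0$ for which the following holds. Let $m\ge m_0$, $n,q\ge2$ and $B\ge1$ be integers, and let $b>0$ and $r\in(0,1]$. Put $d=(m+B)n$, $\omega=\sqrt{6m\ln m}$, and
\[
\Lambda=\frac12\Big(\frac{\sin(\pi/q)}{\pi/q}\,\kappa(b)\Big)^m\exp\big(-B(3r\sqrt{\ln n}+2r^2)\big).
\]
Suppose that an $r$-local learner on $\R^d$ runs in time $T_0\ge d$. Suppose that it learns halfspaces to excess error $\eps\le\Lambda/(20\omega)$, or ReLUs to excess error $\eps\le(\Lambda/(10\omega^2))^2$. Let $T=\lceil20T_0/\eps^2\rceil$. If
\begin{equation}\label{eq:cond}
n^B\ge100T^2\qquad\text{and}\qquad C_0\,b^2r^2\ln m\,\ln(T(1+b))\le1,
\end{equation}
then $\SP(n,m,q)$ with any admissible noise is solvable in time $\poly(T(1+b))$.
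\end{proposition}

\subsection{From Parities to Phases}

We first make the samples continuous. A hidden rotation of each row keeps the new noise independent of the sample.

\begin{lemma}\label{lem:torus}
Each sample can be converted efficiently into a pair $(\vec t,t_0)$ with $\vec t$ uniform in $\T^{m\times n}$. In the null case, $t_0$ is uniform in $\T$ and independent of $\vec t$. In the planted case, $t_0=\sum_jt_{j,s_j}+\nu$, where $\nu$ is independent of $\vec t$ and $\beta:=\E\chi(\nu)$ is real and at least $\frac12\big(\frac{\sin(\pi/q)}{\pi/q}\big)^m$.
\end{lemma}
\begin{proof}
Draw independent uniform $\varphi_j\in\T$ and $U_{j,i}\in[-\frac12,\frac12)$, and set
\[
t_{j,i}=\varphi_j+\tfrac{2\pi}q(z_{j,i}+U_{j,i}),\qquad t_0=\tfrac{2\pi}qz_0+\sum_j\varphi_j .
\]
In the null case, $\vec t$ is uniform given $(\varphi,z_0)$. So $\vec t,\varphi,z_0$ are independent, and the claim follows. In the planted case, $\vec t,\varphi,e$ are independent for the same reason, and $\nu=\frac{2\pi}q(e-\sum_jU_{j,s_j})$. Now $U_{j,s_j}$ is the residue of $q(t_{j,s_j}-\varphi_j)/(2\pi)$ modulo $1$. Given $(\vec t,e)$, these $m$ residues are independent and uniform. Hence $\nu$ is independent of $\vec t$, and $\beta=\E[\cos(2\pi e/q)]\big(\frac{\sin(\pi/q)}{\pi/q}\big)^m$.
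\end{proof}

To pass between Gaussians and phases, let $\gamma=\sqrt{6\ln m}$ and
\[
\theta(x)=\gamma x+2\sum_{j\ge1}e^{-\gamma^2j^2/2}\,\frac{\sin(j\gamma x)}j .
\]
For $x\sim\normal$, the density of $\gamma x \bmod 2\pi$ is $\frac1{2\pi}(1+2\sum_je^{-\gamma^2j^2/2}\cos jt)$. The value $\theta(x)$ is $2\pi$ times the integral of this density from $0$ to $\gamma x$. Thus $\theta(x)\bmod2\pi$ is exactly uniform. For $m\ge m_0$, the map $\theta$ is $2\gamma$-Lipschitz and $|\theta(x)-\gamma x|\le3m^{-3}$.

We view $\x\in\R^d$ as a matrix with rows $\x_1,\dots,\x_{m+B}\in\R^n$, and apply $\theta$ entrywise. For $j\le m$, let $\vec w_j(\x)$ be $\theta(\x_j)$ with each entry rounded down to a multiple of $\min(m^{-3},r/\sqrt n)$.

\subsection{The Hard Label Function}

The \emph{cell} $c(\x)\in[n]^B$ lists the position of the largest entry in each of the last $B$ rows, with ties broken by index. Every cell has mass $n^{-B}$. The \emph{core} consists of the points for which, in each of these rows, the largest entry exceeds all the others by more than $2r$. Then
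\begin{equation}\label{eq:core}
\x'\text{ is in the core and }\|\x'-\x\|_2\le r\quad\Longrightarrow\quad c(\x')=c(\x).
\end{equation}
For a standard Gaussian row $\vec g$, a shift of $g_1$ and Jensen's inequality give
\[
n\pr\big[g_1-2r>\max_{i>1}g_i\big]=\E\exp\big(-2r\max_ig_i-2r^2\big)\ge\exp(-3r\sqrt{\ln n}-2r^2),
\]
since $\E\max_ig_i\le\sqrt{2\ln n}$. So the mass of the core is at least the exponential factor in $\Lambda$.

Fix a secret $s\in[n]^m$. For each cell $c$, draw the following objects, all independently:
\begin{itemize}
\item for each $j\le m$, a family $(Z_{c,j},Y_{c,j})$ from Proposition~\ref{prop:mask} with index $s_j$ and parameters $b$ and $\delta=10^{-6}/(N^3(1+b))$, where $N=2mT$;
\item a copy $\nu_c$ of $\nu$, a uniform threshold $\tau_c\in[-1,1]$, and a uniform sign $\zeta_c$.
\end{itemize}
Let $\theta_0=\pi/2$ for halfspaces and $\theta_0=\pi$ for ReLUs. With $c=c(\x)$, define
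\begin{align*}
\Theta(\x)&=\nu_c+\sum_{j=1}^m\big(\arg Y_{c,j}(\vec w_j(\x))-\arg Z_{c,j}\big),\\
y(\x)&=\begin{cases}\sign(\cos(\Theta(\x)-\theta_0)-\tau_c)&\text{if $\x$ is in the core,}\\ \zeta_c&\text{otherwise.}\end{cases}
\end{align*}
Because of the rounding, $y$ is constant on each part of a countable Borel partition. It is therefore a valid label function.

\begin{lemma}[Correlation]\label{lem:corr}
With probability at least $0.99$ over $y$, every hypothesis $h$ of excess error at most $\eps$ satisfies $\langle h,y\rangle\ge3\eps$ after it is clipped to $[-1,1]$.
\end{lemma}
\begin{proof}
Let $g=m^{-1/2}\sum_jx_{j,s_j}$, which is a standard Gaussian. For $\x$ in the core, item 1 of Proposition~\ref{prop:mask} gives
\[
\E_y[y(\x)]=\beta\kappa(b)^m\cos\Big(\sum_jw_{j,s_j}(\x)-\theta_0\Big),\qquad\text{where }\Big|\sum_jw_{j,s_j}(\x)-\omega g\Big|\le\frac4{m^2}.
\]
Off the core the mean is zero. Integration by parts gives
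\[
\E[\sign(g)\sin\omega g]=\frac{2\phi(0)}\omega+O(\omega^{-2}),\qquad-\E[\mathrm{ReLU}(g)\cos\omega g]=\frac{\phi(0)}{\omega^2}+O(\omega^{-3}).
\]
Membership in the core is independent of the first $m$ rows, and $\phi(0)>0.39$. So for $m\ge m_0$, the function $f=\sign(g)$ has $\E_y\langle f,y\rangle\ge\Lambda/(2\omega)\ge10\eps$ in the halfspace case. The function $f=\mathrm{ReLU}(g)$ has $\E_y\langle f,y\rangle\ge\Lambda/(3\omega^2)\ge3\sqrt\eps$ in the ReLU case.

The cells make independent contributions to $\langle f,y\rangle$, each of absolute value at most $n^{-B}$. The variance is thus at most $n^{-B}\le\eps^2/100$. With probability $0.99$, $\langle f,y\rangle$ is within $\eps$ of its mean.

For halfspaces we then get $\langle h,y\rangle\ge9\eps-2\eps$. For ReLUs, the function $4\sqrt\eps f$ has loss at most $1-16\eps+8\eps$. Clipping does not increase the loss, so $1-2\langle h,y\rangle\le\|h-y\|^2\le1-7\eps$.
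\end{proof}

\subsection{Simulating Local Queries}

The simulator below does not know $s$. It samples $\tau_c$, $\zeta_c$ and the values of each field $W_j$ when they are first needed.

\begin{center}
\fbox{\parbox{6in}{
{\bf To produce an example:}
\begin{enumerate}
\item Take a new pair $(\vec t,t_0)$ from Lemma~\ref{lem:torus}. For each $j\le m$, start a new copy $(Z_{j,1},\dots,Z_{j,n},W_j)$ of the second family in Proposition~\ref{prop:mask}.
\item For $j\le m$ and $i\le n$, draw $x_{j,i}\sim\normal$ conditioned on $\theta(x_{j,i})\equiv t_{j,i}+\arg Z_{j,i}\pmod{2\pi}$. Draw the last $B$ rows from $\normal$.
\item If $c(\x)$ already contains an example, halt and reject. Otherwise label $\x$ as a query.
\end{enumerate}
{\bf To answer an $r$-local query $\x'$ with cell $c$:}
\begin{enumerate}
\item If $\x'$ is not in the core, return $\zeta_c$.
\item Otherwise $c$ contains a unique example $\x$, by \eqref{eq:core}. Using the data of that example, compute $\widetilde\Theta(\x')=t_0+\sum_j\arg W_j(\vec w_j(\x')-\theta(\x_j))$. Return $\sign(\cos(\widetilde\Theta(\x')-\theta_0)-\tau_c)$.
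\end{enumerate}
}}

\smallskip
{\small Algorithm 1: Simulating Local Queries with Parity Samples}
\end{center}

\begin{lemma}[Faithful Simulation]\label{lem:sim}
In the planted case, consider a procedure that uses at most $T$ examples and $r$-local queries in total. Its interaction with the simulator is within total variation distance $0.02$ of its interaction with the random label function $y$.
\end{lemma}
\begin{proof}
Prepare $T$ examples in advance in both experiments. In the simulator, the phases $t_{j,i}+\arg Z_{j,i}$ are independent and uniform given $\nu$ and the Gaussian families. Hence each example is standard Gaussian and independent of its $\nu$ and its families. Except with probability $T^2n^{-B}\le0.01$, the examples lie in distinct cells.

On this event, condition both experiments on the same examples, the same noise phases $\nu$ for those examples, the same $\tau_c$ and $\zeta_c$, and the same coins of the procedure. What remains in each experiment is $mT$ independent Gaussian families, one for each example and each $j\le m$.

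Let $\x'$ be a query in the core, and let $\x$ be the example in its cell $c$. By \eqref{eq:core}, $\x$ is the example within distance $r$ of $\x'$. Put $\vec u_j=\vec w_j(\x')-\theta(\x_j)$ and $Z_j'=Z_{c,j}\chi(\theta(x_{j,s_j}))$. Modulo $2\pi$,
\begin{align*}
\Theta(\x')&=\nu+\sum_j\big(\theta(x_{j,s_j})-\arg Z_j'+\arg Y_{c,j}(\theta(\x_j)+\vec u_j)\big),\\
\widetilde\Theta(\x')&=\nu+\sum_j\big(\theta(x_{j,s_j})-\arg Z_{j,s_j}+\arg W_j(\vec u_j)\big).
\end{align*}
So the two transcripts are produced by one procedure, which adaptively reads at most $N=2mT$ Gaussian entries.

We have $\|\vec u_j\|_2\le2\gamma r+r\le3\gamma r$. Since $\ln(2/\delta)=O(\ln(T(1+b)))$, the second condition in \eqref{eq:cond} gives $3\gamma r\le\rho$ for a large enough $C_0$. By items 2 and 3 of Proposition~\ref{prop:mask}, Lemma~\ref{lem:tv} applies to the unions of the $mT$ families with $\lambda=1/(3N(1+b))$. The conditional distance is at most $\sqrt{9\delta N^3(1+b)}=0.003$.
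\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
Run the learner with the simulator, and reject if it violates its time or locality bound. Clip its hypothesis $h$ to $[-1,1]$. Draw $\lceil10/\eps^2\rceil$ more simulated examples, and accept if the empirical correlation of $h$ with their labels is at least $\eps$. This uses at most $T$ examples and queries and takes time $\poly(T(1+b))$.

Suppose the same procedure is run with the label function $y$. By Lemma~\ref{lem:corr} and Hoeffding's inequality, it accepts with probability at least $2/3-0.02$. By Lemma~\ref{lem:sim}, we accept in the planted case with probability greater than $0.6$.

Now consider the null case. The probability that some test example falls in a cell visited by an earlier example or query is at most $T^2n^{-B}\le0.01$. In a new cell, the label is a uniform sign given the past and the example. Off the core this holds because $\zeta_c$ is fresh. On the core it holds because $t_0$ is uniform and $\tau_c$ is fresh. By Azuma's inequality, we accept with probability at most $0.01+e^{-5}<0.1$.
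\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}--\ref{thm:lwe}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $C$ to be a positive integer. When $T=O(n^C)$ and $b\le1$, the reduction runs in time $O(n^{C'})$, where $C'$ depends only on $C$. By (A1), fix $m\ge m_0$ such that $\SP(n,m,2)$ is not solvable in that time. Set
\[
q=2,\qquad B=2C+1,\qquad r=a/\sqrt{\ln d},\qquad b=\min\big(1,\,(a^2C_0(C+1)\ln m)^{-1/2}\big).
\]
For large $n$ we have $r\le1$ and $\Lambda\ge\Lambda_0:=\frac12(2\kappa(b)/\pi)^me^{-B(3a+2)}$. The constant $\Lambda_0$ is positive and independent of $n$. Let $\eps=(\Lambda_0/(10\omega^2))^2$, which is small enough for both classes.

A learner with running time $O(d^C)$ gives $T=O(n^C)$. For large $n$ we then have $n^B\ge100T^2$ and $\ln(T(1+b))\le(C+1)\ln d$, so \eqref{eq:cond} holds. Proposition~\ref{prop:red} now contradicts the choice of $m$.
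\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:useless}]
For a small absolute constant $c_1$, set
\[
m=q=B=\Big\lfloor\frac{c_1}{\eps^2\ln(1/\eps)}\Big\rfloor,\qquad b=m\ln m\le\frac{2c_1}{\eps^2},\qquad r=\frac{\eps^3}{\sqrt{\ln d}} .
\]
For small $\eps$ we have $\kappa(b)=1-O(1/m)$ and $B(3r\sqrt{\ln n}+2r^2)\le1$. So $\Lambda$ is at least a positive absolute constant that does not depend on $c_1$. Since $\omega=\sqrt{6b}\le\sqrt{12c_1}/\eps$, we have $\eps\le\Lambda/(20\omega)$ when $c_1$ is small.

Suppose that the learner runs in time $O(d^{c_2m})$ with $c_2\le1/3$. Then $T=O(n^{c_2m})$, and the first condition in \eqref{eq:cond} holds for large $n$. Also $\ln(T(1+b))\le m\ln d$ for large $n$, so the left side of the second condition is at most $C_0b^3\eps^6\le8C_0c_1^3\le1$. Thus $\SP(n,m,m)$ is solvable in time $n^{O(c_2m)}$. For a small enough constant $c_2$, this contradicts (A2).
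\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
Binary-secret LWE reduces to $\SP(2,m,q)$ with the same noise. Given an LWE sample $(\vec v,v_0)$, draw each $z_{j,1}$ uniformly, and set $z_{j,2}=z_{j,1}+v_j$ and $z_0=v_0+\sum_jz_{j,1}$.

Take $n=2$, $B=m$, $b=m\ln m$, $r=m^{-2}$ and $\eps=m^{-C_1}$, where $C_1=\max(3,3/a)$. Then $d=4m$, and for large $m$ we have $\eps^a\sqrt d\le r$ and $\Lambda=\Omega(1)$. Since $\eps\le m^{-3}$, the error is small enough for both classes. The supposed learner gives $T=2^{O(m^{cC_1})}$. If $cC_1\le1/2$, both conditions in \eqref{eq:cond} hold for large $m$. So LWE is solvable in time $2^{O(m^{cC_1})}$, which contradicts (A3) when $c$ is small.
\end{proof}

\section{Agnostically Learning Multi-index Models with Local Queries}\label{sec:alg}

Theorem~\ref{thm:alg} follows from a dimension reduction step and polynomial regression. Throughout this section, $y:\R^d\to[-1,1]$, $0<\eps\le1/2$, $0<r\le\sqrt k/\eps$, and
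\[
D=\Big\lceil\frac{8k}{(\eps r)^2}\Big\rceil,\qquad\tau=\frac{r^2}{8D},\qquad\eta=\frac1{\tau D^2}\in\Big[\frac{\eps^2}{2k},\frac{\eps^2}k\Big].
\]

\begin{proposition}[Dimension Reduction with Local Queries]\label{prop:dim}
For every $\ell\ge1$ there is an $r$-local algorithm, running in time $\poly(dk/\eps)\,2^{O(D)}$, that outputs a subspace $V$ of dimension $O(\ln d+D+k\ell/\eps^3)$. With probability at least $0.9$, the inequality $\langle f-\Pi_Vf,y\rangle\le10\eps$ holds for every $f$ that depends on a $k$-dimensional subspace and satisfies $\|f\|\le2$ and $\|f-\mathrm P_\ell f\|\le\eps$.
\end{proposition}

\subsection{Strong Smoothing at Small Radius}

For an integer $d_0<d$ chosen below, let $\mathcal S$ be the convex set of symmetric matrices $\vec A$ with $\vec I/(2d)\preceq\vec A\preceq\vec I/d_0$ and $\tr\,\vec A\le1$. For $\vec A\in\mathcal S$, the anisotropic Ornstein--Uhlenbeck operator is
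\[
U_tg(\x)=\E_{\vec z\sim\normal}[g(\x^{(t)})],\qquad\x^{(t)}=e^{-t\vec A}\x+(\vec I-e^{-2t\vec A})^{1/2}\vec z .
\]
Work in an eigenbasis of $\vec A$, with eigenvalues $a_i$. The operator $U_t$ multiplies the Hermite polynomial of multi-index $I$ by $e^{-t\lambda_I}$, where $\lambda_I=\sum_ia_iI_i\le|I|/d_0$. Moreover, $\tr(\vec A\Inf_g)=\sum_I\lambda_I\widehat g(I)^2$.

\begin{lemma}[The Filter]\label{lem:filter}
There is an explicit polynomial $p(z)=\sum_{j=1}^Dp_jz^j$ with $\sum|p_j|\le7^D$ such that, for all $\lambda\ge0$,
\[
0\le p(e^{-\tau\lambda})\le1,\qquad\lambda\,p(e^{-\tau\lambda})\le\eta,\qquad1-p(e^{-\tau\lambda})\le2\lambda/\eta .
\]
\end{lemma}
\begin{proof}
Write $z=\cos^2(\vartheta/2)$, and let $p(z)=z\Phi(z)$, where $\Phi$ is the normalized Fej\'er kernel
\[
\Phi(z)=\Big(\frac{\sin(D\vartheta/2)}{D\sin(\vartheta/2)}\Big)^2=\frac1{D^2}\sum_{j,j'=0}^{D-1}\cos((j-j')\vartheta).
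\]
Here $\cos j\vartheta$ is the $j$-th Chebyshev polynomial evaluated at $2z-1$. By the three-term recurrence, its coefficients in $z$ have $\ell_1$-norm at most $7^j$. On $[0,1]$ we have $0\le\Phi(z)\le\min(1,1/(D^2(1-z)))$. This gives the first inequality, and also
\[
\lambda\,p(e^{-\tau\lambda})\le\frac\lambda{D^2(e^{\tau\lambda}-1)}\le\eta .
\]
Finally, $1-\cos j\vartheta\le2j^2(1-z)$. Hence $1-p(z)\le(1+2(D-1)^2)(1-z)\le2D^2\tau\lambda$ at $z=e^{-\tau\lambda}$.
\end{proof}

Let $F_{\vec A}=\sum_jp_jU_{j\tau}$. This operator is self-adjoint, with eigenvalues $p(e^{-\tau\lambda_I})$. Lemma~\ref{lem:filter} gives, for every $g\in L^2(\normal)$,
\begin{equation}\label{eq:filter}
\tr(\vec A\,\Inf_{F_{\vec A}y})\le\eta,\qquad\|g-F_{\vec A}g\|\le\|g-\mathrm P_\ell g\|+\frac{2\ell}{\eta d_0}\|g\| .
\end{equation}

\begin{lemma}[Estimating the Influence Matrix]\label{lem:est}
For $\vec A\in\mathcal S$, one can compute a symmetric estimate of $\Inf_{F_{\vec A}y}$ with Frobenius error at most $\eta$, except with probability $10^{-3}d^{-2}$. The time and the number of queries are $\poly(dk/\eps)\,2^{O(D)}$, independently of $d_0$. Each query fails to be $r$-local with probability at most $e^{-d_0/2}$.
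\end{lemma}
\begin{proof}
Draw an example $\x$ and $\vec z\sim\normal$, and let
\[
\vec g=\sum_{j=1}^Dp_j\,y(\x^{(j\tau)})\,(e^{2j\tau\vec A}-\vec I)^{-1/2}\vec z .
\]
Differentiating the Gaussian kernel shows that $\E[\vec g\mid\x]=\nabla F_{\vec A}y(\x)$. If $\vec g'$ uses the same $\x$ and an independent $\vec z'$, then $\E[\vec g\vec g'^\top]=\Inf_{F_{\vec A}y}$. Since $\vec A\succeq\vec I/(2d)$ and $1/\tau\le D^2$, we have $\|\vec g\|_2\le7^DD\sqrt d\,\|\vec z\|_2$. Average independent copies of $\vec g\vec g'^\top$, symmetrize, and apply Chebyshev's inequality.

For $t\le D\tau$, the displacement $\x^{(t)}-\x$ is a centered Gaussian with covariance $2(\vec I-e^{-t\vec A})\preceq(r^2/4)\vec A$. Its expected norm is at most $r/2$, and its variance in any direction is at most $r^2/(4d_0)$. By Gaussian concentration, its norm exceeds $r$ with probability at most $e^{-d_0/2}$.
\end{proof}

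\subsection{Proof of Proposition~\ref{prop:dim}}

We use the regret bound for projected online gradient ascent.

\begin{fact}[\cite{Zin03}]\label{fct:ogd}
Consider a compact convex set of Euclidean diameter at most $2$, and $J$ linear gain functions of norm at most $G$. Projected gradient ascent with step $2/(G\sqrt J)$ has average gain at least that of the best fixed point minus $2G/\sqrt J$.
\end{fact}

Let $J=36d^2$, and let $N_q$ be the total number of queries in $J$ calls to Lemma~\ref{lem:est}. Set
\[
d_0=\big\lceil\max\big(2\ln(100N_q),\,2\ell/(\eta\eps)\big)\big\rceil=O(\ln d+D+k\ell/\eps^3).
\]
If $d_0\ge d$, return $V=\R^d$. Otherwise run the following algorithm, halting if a query is not $r$-local.

\begin{center}
\fbox{\parbox{6in}{
\begin{enumerate}
\item Set $\vec A_1=\vec I/d$.
\item For $t=1,\dots,J$: let $\widehat{\vec M}_t$ be the estimate of $\vec M_t=\Inf_{F_{\vec A_t}y}$ from Lemma~\ref{lem:est}. Let $\vec A_{t+1}$ be the Frobenius projection of $\vec A_t+\widehat{\vec M}_t/(9d^2\eta)$ onto $\mathcal S$.
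\item Return the span $V$ of the top $d_0$ eigenvectors of $\widehat{\vec M}=\frac1J\sum_t\widehat{\vec M}_t$.
\end{enumerate}
}}

\smallskip
{\small Algorithm 2: Influence PCA with Local Queries}
\end{center}

With probability at least $0.9$, all queries are local and all estimates are accurate. Assume that this happens, and let $\vec M=\frac1J\sum_t\vec M_t$.

\paragraph{Influence Outside $V$}
Every matrix in $\mathcal S$ has Frobenius norm at most $1$. By \eqref{eq:filter}, $\tr(\vec A_t\widehat{\vec M}_t)\le2\eta$ and $\|\widehat{\vec M}_t\|_F\le\tr\,\vec M_t+\eta\le3d\eta$. Fact~\ref{fct:ogd} gives $\tr(\vec A\widehat{\vec M})\le3\eta$, and hence $\tr(\vec A\vec M)\le4\eta$, for every $\vec A\in\mathcal S$.

Take $\vec A=\vec I/(2d)+\vec P/(2d_0)$, where $\vec P$ is the projection onto $V$. Since $\vec M\succeq0$, we get $\tr(\vec P\vec M)/d_0\le8\eta$. So the top $d_0$ eigenvalues of $\widehat{\vec M}$ have average at most $9\eta$, and each remaining eigenvalue is at most $9\eta$. It follows that $\vec u^\top\vec M\vec u\le10\eta$ for every unit vector $\vec u\perp V$. The function $\psi=\frac1J\sum_tF_{\vec A_t}y$ satisfies $\Inf_\psi\preceq\vec M$ by Jensen's inequality.

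\paragraph{Preserving the Correlation}
Let $f$ be as in the proposition, and let $H$ be the orthogonal projection of its $k$-dimensional subspace onto $V^\perp$. Then $\dim H\le k$. The function $f$ depends only on $V\oplus H$, so $\Pi_Vf=\Pi_{H^\perp}f$. Put $g=f-\Pi_Vf$. By \eqref{eq:poincare},
\[
\langle g,\psi\rangle=\langle f,\psi-\Pi_{H^\perp}\psi\rangle\le2\sqrt{10k\eta}\le7\eps .
\]
Also $\|g\|\le2$ and $\|g-\mathrm P_\ell g\|\le\eps$. By \eqref{eq:filter} and the choice of $d_0$,
\[
\langle g,y-\psi\rangle=\frac1J\sum_t\langle g-F_{\vec A_t}g,y\rangle\le3\eps .
\]
Adding the two bounds proves Proposition~\ref{prop:dim}. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

We need two standard facts.

\begin{fact}[\cite{KOS08,DKKTZ23}]\label{fct:approx}
We have $\|f-\mathrm P_\ell f\|\le\eps$ for all $f\in\mathfrak B(\Gamma,k)$ with $\ell=O(\lceil\Gamma^2/\eps^4\rceil)$, and for all $f\in\mathfrak R(L,k)$ with $\ell=\lceil L/\eps^2\rceil$.
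\end{fact}

\begin{fact}[Polynomial Regression; see \cite{KKMS08}]\label{fct:reg}
Given Gaussian examples in $\R^{d_0}$ with possibly random labels, the following can be found in time $\poly((d_0+1)^\ell/\eps)$ with probability $0.9$. Both minima are over polynomials $p$ of degree at most $\ell$.
\begin{enumerate}
\item For labels in $\{\pm1\}$, a classifier of error at most $\frac12\min_p\E|p-y|+\eps$.
\item For labels in $[-1,1]$, a polynomial of square loss at most $\min_p\E(p-y)^2+\eps$.
\end{enumerate}
\end{fact}

Choose $\ell$ by Fact~\ref{fct:approx} and compute $V$ by Proposition~\ref{prop:dim}. Then run regression on fresh examples projected onto $V$. For a competitor $f$ with $\|f\|\le2$, the function $p=\mathrm P_\ell\Pi_Vf$ is a polynomial on $V$. It satisfies $\|p\|\le\|f\|$ and $\|p-\Pi_Vf\|\le\eps$.

In the Boolean case, $\Pi_Vf$ takes values in $[-1,1]$, so
\[
\E|p-y|\le1-\langle\Pi_Vf,y\rangle+\eps\le2\pr[f\ne y]+11\eps .
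\]
In the real-valued case, any $f$ with $\|f\|>2$ has larger loss than the zero function and can be ignored. For the others, $\langle p,y\rangle\ge\langle f,y\rangle-11\eps$, so $\|p-y\|^2\le\|f-y\|^2+22\eps$. In both cases Fact~\ref{fct:reg} gives excess error $O(\eps)$, and we rescale $\eps$ by a constant.

It remains to bound the cost of regression. For every integer $j\ge1$ we have $(\ln d+D)^j\le j!\,de^D$. Therefore $(d_0+1)^{O(\ell)}\le de^D(k\ell/\eps)^{O(\ell)}$, which gives the stated running time. \qed

\end{document}
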